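# Counting the Inactive Users: A Short Proof of Submodularity for the Heat Conduction Influence Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy seed selection in a social network is near-optimal when the influence spread is monotone and submodular. Golnari, Asiaee, Banerjee and Zhang established these properties for their non-progressive Heat Conduction (HC) model, using superposition in linear networks. Other proofs for models of this kind pass through hitting probabilities of random walks, or through an induction with several cases. We give a proof that needs none of these. When written for the probability of being *inactive*, the HC update contains no subtraction. The expected number of inactive users is therefore a polynomial with non-negative coefficients in the indicators of the non-seeds. A seed deletes the monomials that contain its variable, and monotonicity and submodularity follow together. The argument covers every network, bias value, initial condition and time horizon. We also derive all the closed forms used by the C2Greedy algorithm from one short lemma.

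## 1 INTRODUCTION

Influence maximization asks which $K$ users of a social network should be recruited as *seeds* so that a product reaches the largest expected audience [2]. In a *non-progressive* model, users may abandon the product after adopting it. The HC model of Golnari et al. [1] is of this type: at every step, each user decides afresh, guided by her neighbors and by an outside bias.

The main theorem of [1], its Theorem 3, states that the long-run influence spread under HC is non-negative, monotone and submodular. This is the source of the $1-1/e$ guarantee for their algorithm C2Greedy. We show that the theorem can be read directly from the update rule, once we count inactive users and treat seeding as multiplication by zero. This paper contains:

- A proof of the main theorem that uses only the signs of the constants in the update rule. It consists of equation (4) and the few lines of Section 7.3.
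- A single lemma that gives the best first seed, the marginal gains and the matrix update of C2Greedy.

Section 2 recalls the model, and Section 3 rewrites its dynamics. Section 4 states the results, with Theorems 1–3 numbered as in [1]. Section 5 compares the proof with earlier ones. The proofs are collected in the Supplementary.

**Related work.** Kempe et al. [2] prove submodularity by representing a cascade as reachability in a random graph of live edges. For averaging dynamics, the corresponding tool is a random walk. Gionis et al. [3] use absorbing walks for the Friedkin–Johnsen model, and related results appear in [4, 5]. The simplest complete version we know is that of Boyd et al. [6, Lemmas 2.3 and 3.3], who identify the steady state with a hitting probability and then compare two events. Such inequalities for hitting probabilities go back to Choquet's theory of capacities [7]. Saha et al. [8, Theorem 3] avoid walks and verify diminishing returns by induction on time. Mai and Abed [9] treat a related problem with matrix inequalities.

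The fact that a polynomial with non-negative coefficients is supermodular on $\{0,1\}^n$ is classical in pseudo-Boolean optimization [10, 11]. Möbius coefficients of influence functions also play a central role in Chen's recent work on threshold models [12]. We claim neither that fact nor the theorems below as new. Our contribution is the observation that the HC recursion produces such a polynomial by itself, so that no representation of the solution is needed.

## 2 HEAT CONDUCTION INFLUENCE MODEL

Let $V$ be a set of $n$ users. User $i$ trusts user $j$ with weight $\omega_{ij}\ge 0$, where $\sum_j\omega_{ij}=1$. She also gives weight $\beta_i\in(0,1)$ to a bias value $b\in[0,1]$. The members of the seed set $S\subseteq V$ are active at all times. A user $i\notin S$ is active at time $0$ with a given probability $z_i\in[0,1]$. Given the activity indicators $\delta_j(t)$ at time $t$, she is active at time $t+1$ with probability

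$$
\beta_i b+(1-\beta_i)\sum_j\omega_{ij}\,\delta_j(t). \tag{1}
$$

Let $u(i,t)$ be the probability that $i$ is active at time $t$. Taking expectations in (1) gives

$$
u(i,t+1)=\beta_i b+(1-\beta_i)\sum_j\omega_{ij}\,u(j,t)\qquad (i\notin S), \tag{2}
$$

while $u(i,t)=1$ for $i\in S$. In [1] the bias is represented by an extra node. Counting that node would add the constant $b$ to the spread, which affects none of the results.

## 3 HC INFLUENCE SPREAD

The influence spread is

$$
\sigma(S,t)=\sum_{i\in V}u(i,t),\qquad \sigma(S,\infty)=\lim_{t\to\infty}\sigma(S,t). \tag{3}
$$

We work with the probability of being inactive, $y(i,t)=1-u(i,t)$, and encode the seed set by

$$
x_i=0\ \text{ if } i\in S,\qquad x_i=1\ \text{ if } i\notin S.
$$

Put $c_i=\beta_i(1-b)\ge0$ and $R_{ij}=(1-\beta_i)\omega_{ij}\ge 0$. Subtract (2) from $1$ and use $\sum_j\omega_{ij}=1$. For seeds and non-seeds alike, we obtain

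$$
\boxed{\;y(i,0)=x_i\,(1-z_i),\qquad y(i,t+1)=x_i\Big(c_i+\sum_j R_{ij}\,y(j,t)\Big).\;} \tag{4}
$$

The constants $1-z_i$, $c_i$ and $R_{ij}$ are non-negative and do not depend on $S$.

The limit in (3) exists because the update (4) is a contraction in the maximum norm, with ratio at most $1-\min_i\beta_i<1$. This is all the preparation that the main theorem needs.

For the closed forms we need some more notation. With $X_S=\operatorname{diag}(x)$, the limit $y^S$ of $y(\cdot,t)$ is the unique solution of

$$
(I-X_SR)\,y^S=X_Sc. \tag{5}
$$

Write $v^S=\mathbf 1-y^S$ for the long-run adoption probabilities, and let

$$
F^S=(I-X_SR)^{-1}=\sum_{k\ge0}(X_SR)^k .
$$

The series shows that $F^S_{ss}\ge1$. For $i\in S$, row $i$ of $F^S$ is the $i$th unit vector. The block of $F^S$ indexed by the non-seeds is the fundamental matrix of [1].

## 4 INFLUENCE MAXIMIZATION FOR HC

Given a budget $1\le K\le n$, the problem is to

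$$
\text{maximize }\ \sigma(S,\infty)\quad\text{subject to } S\subseteq V,\ |S|\le K. \tag{6}
$$

### 4.1 INFLUENCE MAXIMIZATION FOR $K=1$

A single matrix inversion finds the best individual seed.

**Theorem 1.** *Any user $s$ that maximizes $\sum_{i\in V}F^\emptyset_{is}/F^\emptyset_{ss}$ gives an optimal solution $\{s\}$ of (6) for $K=1$.*

### 4.2 INFLUENCE MAXIMIZATION FOR $K>1$

When the budget is part of the input, exact optimization is hard.

**Theorem 2.** *Problem (6) is NP-hard.*

The main theorem makes approximation possible. The statement in [1] is the case $t=\infty$.

**Theorem 3.** *For every HC instance and every $t\in\{0,1,2,\dots\}\cup\{\infty\}$, the function $\sigma(\cdot,t)$ is non-negative, monotone and submodular. That is, $\sigma\ge0$, and for $T\subseteq S\subseteq V$ and $s\in V\setminus S$,*

$$
\sigma(T\cup\{s\},t)-\sigma(T,t)\ \ge\ \sigma(S\cup\{s\},t)-\sigma(S,t)\ \ge\ 0. \tag{7}
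$$

A small example shows how the proof works. Let two users follow each other, with $\beta_1=\beta_2=\frac12$, $b=0$ and $z=0$. By (4), the expected number of inactive users at time $1$ is

$$
\tfrac12x_1+\tfrac12x_2+x_1x_2 .
$$

Seeding user 1 deletes the first and third terms, for a gain of $\frac32$. If user 2 is already a seed, the third term has already vanished, and the gain is only $\frac12$.

### 4.3 GREEDY SELECTION

Both quantities maintained by C2Greedy can be updated explicitly.

**Proposition 1.** *For $s\notin S$, all $i\in V$ and all $j\ne s$,*

$$
v^{S\cup\{s\}}(i)=v^S(i)+\big(1-v^S(s)\big)\frac{F^S_{is}}{F^S_{ss}}, \tag{8}
$$

$$
F^{S\cup\{s\}}_{ij}=F^S_{ij}-\frac{F^S_{is}F^S_{sj}}{F^S_{ss}}. \tag{9}
$$

These formulas are from [1]. The second is a case of the Sherman–Morrison identity [13], and the ratio $F_{is}/F_{ss}$ is familiar from absorbing Markov chains [14].

Summing (8) over $i$ gives the marginal gain of $s$:

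$$
\sigma(S\cup\{s\},\infty)-\sigma(S,\infty)=\big(1-v^S(s)\big)\sum_{i\in V}\frac{F^S_{is}}{F^S_{ss}}. \tag{10}
$$

C2Greedy starts from $S=\emptyset$. In each of $K$ rounds, it adds a non-seed that maximizes (10) and applies (8) and (9) to the remaining non-seeds.

For a monotone submodular function $f$ with $f(\emptyset)=0$, Nemhauser, Wolsey and Fisher [15] proved that $K$ greedy steps attain at least $(1-1/e)\max_{|S|\le K}f(S)$. By Theorem 3, this applies to $f(S)=\sigma(S,\infty)-\sigma(\emptyset,\infty)$. Since $\sigma(\emptyset,\infty)\ge0$, C2Greedy attains at least $1-1/e$ times the optimum of (6).

## 5 DISCUSSION

**Comparison with earlier proofs.** Table 1 lists what each approach must set up before it can compare two marginal gains. All of them require the long-run spread to be well defined.

| Approach | Preparation | Final step |
|---|---|---|
| Superposition [1] | Auxiliary networks with several grounds and seeds of varying value; monotonicity; repeated superposition | Comparison of two networks |
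| Random walks [6] | A walk and its hitting times; identification of the steady state with a hitting probability, by the Markov property and uniqueness of harmonic extensions | Inclusion of two events |
| Induction [8] | Monotonicity, argued separately; cases according to whether a node is the new seed, or lies in the smaller seed set, only the larger one, or neither | A chain of inequalities |
| This paper | Rewriting (2) as (4) | Dropping non-negative terms from a sum |

*Table 1: Proofs of submodularity for HC and closely related averaging models.*

**Random walk interpretation.** If (4) is expanded in full, its terms are indexed by walks in the network, and our final step is the counterpart of the inclusion of events in [6]. The saving lies in the preparation. The walk proof determines what the coefficients are and proves that they represent the solution. We need only their sign, and (4) displays it. For the same reason, a nonzero bias, an arbitrary initial condition and a finite horizon require no additional argument.

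**Other non-progressive models.** The extended model of [1] has a media weight $\alpha_i\ge0$ and a reluctance weight $\gamma_i\ge0$, with $0<\alpha_i+\gamma_i\le1$. Its update is

$$
u(i,t+1)=\alpha_i+(1-\alpha_i-\gamma_i)\sum_j\omega_{ij}u(j,t).
$$

This becomes (4) with $c_i=\gamma_i$ and $R_{ij}=(1-\alpha_i-\gamma_i)\omega_{ij}$, so Theorem 3 holds with the same proof. At finite horizons, the proof also allows time-dependent weights and $\beta_i=0$. It therefore covers the Voter and non-progressive linear threshold models with permanent seeds.

## 6 CONCLUSION

Under HC, a seed multiplies one user's probability of being inactive by zero, and the rest of the dynamics involves only non-negative constants. These two facts suffice to prove that the influence spread is monotone and submodular at every horizon. The closed forms of C2Greedy rest on one further fact: a new seed changes a single equation of a linear system.

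## 7 Supplementary

The three subsections are independent of one another.

### 7.1 Proof of Theorem 1

We prove Proposition 1 first, using the following lemma.

**Lemma 1.** *If $(I-X_SR)\,d$ vanishes outside coordinate $s$, then $d(i)=d(s)\,F^S_{is}/F^S_{ss}$ for all $i$.*

*Proof.* Multiplying by $F^S$ shows that $d$ is a multiple of column $s$ of $F^S$. Coordinate $s$ determines the multiple. ∎

*Proof of Proposition 1.* The systems (5) for $S$ and for $S\cup\{s\}$ differ only in equation $s$. Hence Lemma 1 applies to $d=y^S-y^{S\cup\{s\}}$. Since $y^{S\cup\{s\}}(s)=0$, we have $d(s)=1-v^S(s)$, which gives (8).

Likewise, column $j$ of $F^S$ and column $j$ of $F^{S\cup\{s\}}$ solve two systems that differ only in equation $s$. Hence Lemma 1 applies to their difference $d$. For $j\ne s$ we have $F^{S\cup\{s\}}_{sj}=0$, so $d(s)=F^S_{sj}$, which gives (9). ∎

*Proof of Theorem 1.* Without seeds, the constant vector with entries $b$ is fixed by (2), so $v^\emptyset(s)=b$ for every $s$. By (10),

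$$
\sigma(\{s\},\infty)=nb+(1-b)\sum_{i}F^\emptyset_{is}/F^\emptyset_{ss}.
$$

This is at least $\sigma(\emptyset,\infty)=nb$, and any $s$ that maximizes the sum also maximizes the spread. ∎

### 7.2 Proof of Theorem 2

For completeness we include the reduction of [1], with the weights normalized. Deciding whether a graph has a vertex cover of size $K$ is NP-complete [16], and isolated vertices can be discarded. Given such a graph, set $\omega_{ij}=1/\deg(i)$ on its edges, $\beta_i=\frac12$ and $b=0$. For $i\notin S$, equation (5) reads

$$
y^S(i)=\frac12+\frac1{2\deg(i)}\sum_{j\sim i}y^S(j)\ \ge\ \frac12 .
$$

Thus $y^S$ vanishes exactly on $S$, and equality holds at $i$ exactly when all neighbors of $i$ are seeds. It follows that $\sigma(S,\infty)\le (n+|S|)/2$, with equality exactly when $S$ is a vertex cover. So the optimum of (6) equals $(n+K)/2$ if and only if there is a vertex cover of size $K$. ∎

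### 7.3 Proof of Theorem 3

Let $t$ be finite, and regard the $x_i$ in (4) as variables. The recursion only adds and multiplies these variables and non-negative constants. Hence $n-\sigma(S,t)=\sum_i y(i,t)$ is a polynomial in $x$ whose coefficients are non-negative and independent of $S$.

Adding a seed $s\notin S$ changes $x_s$ from $1$ to $0$. The variables indexed by $S$ remain $0$, and all others remain $1$. Therefore

$$
\sigma(S\cup\{s\},t)-\sigma(S,t)=\ \begin{array}{l}\text{the sum of the coefficients of the monomials}\\ \text{that contain } x_s \text{ and no } x_j \text{ with } j\in S.\end{array}
$$

This sum is non-negative and can only lose terms as $S$ grows, which is (7). Also $\sigma(S,t)\ge0$, since it is a sum of probabilities. All these inequalities persist as $t\to\infty$. ∎
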